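\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{CO}{Critical Observation}
\newtheorem{Obs}{Observation}
\newtheorem{Rem}{Remark}
\newcommand{\per}{\operatorname{per}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title{On Irrational Rotations, Measurable Partitions and the Convergence Rate of the Sliding Window Lempel-Ziv Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a process generated by an irrational rotation, the compression ratio of the Sliding Window Lempel-Ziv (SWLZ) algorithm tends to zero as the window size $w$ grows. We ask how fast this can happen in two settings, i) the circle is partitioned into arcs, and ii) the partition is finite and measurable but otherwise arbitrary.

For a bounded number of arcs the ratio is $O(\log w/w)$, uniformly in the angle. For Sturmian sequences we find the exact number of phrases per symbol at all large window sizes, and the order $\log w/w$ cannot be lowered.

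Measurable partitions can do better, and the best possible exponent of $\log w$ is $2/3$. For every irrational angle and every nontrivial partition, the ratio almost surely exceeds $(\log w)^{2/3}(\log\log w)^{-4}/w$ for infinitely many $w$. For one explicit angle, we construct a partition into two sets for which it is almost surely $O((\log w)^{2/3}(\log\log w)^{4}/w)$.
\end{abstract}

\section{Introduction}
\subsection{SWLZ Algorithm and Irrational Rotations}
Wyner and Ziv~\cite{WZ} proved that the SWLZ algorithm, a form of LZ-77~\cite{ZL}, compresses every stationary and ergodic source with finite alphabet to its entropy as the window size $w$ grows. Shields~\cite{Shields} showed that no redundancy rate holds for all such sources, so rates have to be found class by class. Lastras-Monta\~no~\cite{LM} gave upper and lower bounds for Markov sources.

Jain and Bansal~\cite{JB} took up the zero entropy case. Using the recurrence theorem of Kim and Park~\cite{KP} for codings of an irrational rotation by arcs, they gave the bound $O(\log w/w^{a})$, where $a\to1$ as $w\to\infty$. They asked for which rotations and partitions the convergence is uniform. Recently, Wu~\cite{Wu} derived convergence rates, and minimax bounds for finite inputs, from constraints on the number of distinct substrings.

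These works do not say how small the ratio of one fixed process can be. In this paper we ask the following question, which we have not seen posed. \emph{If the angle and the partition may be chosen freely, how fast can the compression ratio of a nonconstant process generated by an irrational rotation tend to zero?} Sturmian sequences have the fewest substrings of any aperiodic sequences, so they are the natural candidates. We show that they give $\log w/w$ and that they are not the best. The answer is $(\log w)^{2/3}/w$, up to powers of $\log\log w$.

\subsection{Measurable Partitions and Related Ideas}
Our proofs borrow several ideas. Feldman~\cite{Feldman} used words with equal composition and widely different periods. Anosov and Katok~\cite{AK} built systems as limits of rational rotations. Benjamini, Schramm and Wilson~\cite{BSW} used coalescing walks to construct Boolean functions that can be evaluated while each input bit is rarely read. Their lower bound counts the bits read by two independent evaluations. Our construction uses such walks, and our lower bound refines such a count. The vectors in that proof are a variant of Mallat's scattering transform~\cite{Mallat}. The exponent $2/3$ comes from combining these ideas with a limit on the number of different periods in a word with few Lempel-Ziv phrases.

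Section~\ref{mot} explains the exponent informally. Section~\ref{pre} fixes the notation and states two lemmas, which are proved in the appendix. The main theorems are stated in Section~\ref{main} and proved in Section~\ref{proofs}. Section~\ref{con} concludes.

\section{Motivation}\label{mot}
This section is heuristic, and no proof depends on it. A periodic sequence costs nothing per symbol once its period fits in the window. Consider the sequence with period $u^av^b$, where $u,v$ are short words and $a,b$ are large. It costs a few phrases per window when $w$ is just below $|u^av^b|$, and almost none when $w$ is much smaller but still exceeds $|u|$ and $|v|$. Thus the cost arises at the dyadic scales where one period gives way to a longer one. A Sturmian sequence makes each such change everywhere at the same scale. This costs about $\log w$ bits per window at that scale.

Suppose instead that a sequence is made of $K$ kinds of stretches, which change period at different scales. The cost at any one scale is then divided by $K$. For a rotation, however, all stretches must be close to samples of a single function on the circle. They can be brought into agreement only at scales where two of them change together. This has probability about $K^{-2}$ per scale, so about $K^2$ common scales are needed.

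A long block then contains $K^2$ different periods, and each of them costs a phrase when first seen. At $1/K$ phrases per scale, paying for them takes $K^3$ scales. Since there are $\log w$ scales below $w$, we expect $K\approx(\log w)^{1/3}$ and a ratio of about $(\log w)^{2/3}/w$.

\section{Phrases, Periods and Powers}\label{pre}
Logarithms have base $2$, and $C$ denotes a constant that may change from line to line. Let $\T=\mathbb R/\mathbb Z$, let $\theta\in(0,1)$ be irrational, and let $f:\T\to\mathcal A$ be measurable, where $\mathcal A$ is a finite alphabet with at least two letters. The process \emph{generated by} $(\theta,f)$ is
\[
X_i=f(x+i\theta),\qquad i\in\mathbb Z,
\]
with $x$ uniform on $\T$.

An interval $I$ of positions is a \emph{copy with offset $k\geq1$} if $X_i=X_{i-k}$ for all $i\in I$. A \emph{piece} is a single position or a copy with offset at most $w$. The SWLZ algorithm sends $X_1^w$ uncompressed and splits $X_{w+1}^N$ into \emph{phrases}, each time taking the longest piece available. As in~\cite{WZ,JB}, a phrase of length $\ell$ costs
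\[
c_w(\ell)=1+\min\{\beta\ell,\ \lceil\log w\rceil+\gamma\log(\ell+1)\}
\]
bits. Here $\beta=\lceil\log|\mathcal A|\rceil$, and $\gamma$ is the constant of the integer code. Let $\underline\rho(w)$ and $\overline\rho(w)$ be the lower and upper limits, as $N\to\infty$, of the number of bits per symbol. Let $\overline\kappa(w)$ be the upper limit of the number of phrases per symbol.

\begin{Obs}\label{greedy}
A subinterval of a piece is a piece. Hence no division into pieces has fewer parts than the SWLZ parsing. Also, $c_w$ is positive and concave, so $\overline\kappa(w)\le\kappa$ implies $\overline\rho(w)\le\kappa\,c_w(1/\kappa)$.
\end{Obs}

A \emph{factor} of a word is a block of consecutive letters in it. For a finite word $y$, let $\per(y)\le|y|$ be its least period and $y^\infty$ its two-sided repetition. A word is \emph{primitive} if it is not a power of a shorter word. The \emph{LZ-77 parsing} of $y$ is its greedy parsing into single letters and copies of any offset whose source starts inside $y$. Let $z(y)$ be the number of its phrases, and $z_n(y)$ the number of those of length at least $n$. We use two known facts.

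\begin{Obs}\label{FW}
\textit{(Fine and Wilf~\cite{FW})} A word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. Hence every factor of $y$ of length at least $2\per(y)$ has least period $\per(y)$.
\end{Obs}

\begin{Obs}\label{RRRS}
\textit{(Raskhodnikova, Ron, Rubinfeld and Smith~\cite{RRRS})} Let $y$ have $d_\ell$ distinct factors of length $\ell$, and put $d=\max_\ell d_\ell/\ell$. Then $d\le z(y)\le Cd\log(|y|+1)$. Hence $z(y')\le Cz(y)\log(|y|+1)$ for every factor $y'$ of $y$.
\end{Obs}

The next two lemmas are needed for the lower bound.

\begin{lem}\label{L1}
Let $X$ be stationary and ergodic. Suppose that $a_2,a_3,\dots$ are constants such that, with positive probability, $\underline\rho(2^m)\le a_m\,m\,2^{-m}$ for all $m\ge2$. Then
\begin{equation}\label{e-per}
\Pr\big(\per(X_1^{2^{m+2}})>2^m\big)\le Ca_m\qquad(m\geq2).
\end{equation}
Moreover, for $n\geq2$ and $Y=X_1^{2^{n+1}}$,
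\begin{equation}\label{e-z}
\E z(Y)\le C+C\sum_{m=2}^n ma_m,\qquad \E z_n(Y)\le C+C\sum_{m=2}^n a_m .
\end{equation}
\end{lem}

\begin{lem}\label{L2}
Let $y$ be a word, $z=z(y)$ and $n\ge1$. Consider the primitive words $u$ with $|u|\ge100nz^2$ such that $u^7$ is a factor of $y$. Their lengths lie in at most $C(z_n(y)+1)\log(z+1)$ of the intervals $(2^{k-1},2^k]$.
\end{lem}

\section{Main Theorems on the Compression Ratio}\label{main}
For real $v$, let $\|v\|$ be the distance to the nearest integer. Put $\delta(w)=\min_{1\le k\le w}\|k\theta\|$. By Dirichlet's theorem, $\delta(w)\le1/w$.

\begin{mythm}\label{T1}
\textit{(Partitions into arcs)} For every irrational $\theta$, the following hold almost surely.
\begin{enumerate}
\item If $\T$ is divided into $\nu$ arcs and $f$ is constant on each, then $\overline\rho(w)\le C\nu\log w/w$ for all $w\ge2$, where $C$ depends only on $\gamma$.
\item In the Sturmian case $f=1_{[1-\theta,1)}$, for $w>1/\|\theta\|$, the number of phrases per symbol converges to $2\delta(w)$, and $\underline\rho(w)\ge\delta(w)\log w$. In particular, $\limsup_{w\to\infty} w\underline\rho(w)/\log w\ge1/2$.
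\end{enumerate}
\end{mythm}

\begin{mythm}\label{T2}
\textit{(Lower bound for all partitions)} For every irrational $\theta$ and every measurable $f:\T\to\mathcal A$ that is not almost everywhere constant,
\[
\limsup_{w\to\infty}\ \underline\rho(w)\,\frac{w\,(\log\log w)^4}{(\log w)^{2/3}}=\infty\qquad a.s.
\]
\end{mythm}

\begin{mythm}\label{T3}
\textit{(A partition attaining the exponent)} Let $\theta$ have the continued fraction $[0;1^{10},2^{10},3^{10},\dots]$. There is a measurable $f:\T\to\{0,1\}$ with $1/4\le\int f\le3/4$ such that
\[
\overline\rho(w)=O\left(\frac{(\log w)^{2/3}(\log\log w)^4}{w}\right)\qquad a.s.
\]
\end{mythm}

\begin{Rem}
Part 1 of Theorem~\ref{T1} replaces the exponent $a$ of~\cite{JB} by $1$. It also gives uniform convergence over all angles and all partitions into a bounded number of arcs.
\end{Rem}

\section{Proofs of the Main Theorems}\label{proofs}
\subsection{Partitions into Arcs}
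\textit{Proof of Theorem~\ref{T1}:}
Choose $k\le w$ with $\|k\theta\|=\delta(w)$. The positions where $X_i\ne X_{i-k}$ have density at most $\nu\delta(w)$. These positions and the intervals between them are pieces. So $\overline\kappa(w)\le2\nu/w$, and Observation~\ref{greedy} gives part 1.

For part 2, write $\{\cdot\}$ for the fractional part and put $y_i=\{x+i\theta\}$. Since $X_i=\lfloor x+(i+1)\theta\rfloor-\lfloor x+i\theta\rfloor$, we have
\[
X_i-X_{i-k}=1[y_{i+1}<\{k\theta\}]-1[y_i<\{k\theta\}].
\]
Over $1\le k\le w$, let the least value of $\{k\theta\}$ be $\delta_+$, attained at $k_+$, and let the greatest be $1-\delta_-$, attained at $k_-$. Then $[i,j)$ is a copy with offset at most $w$ exactly when $y_i,\dots,y_j$ do not visit both of the arcs $[0,\delta_+)$ and $[-\delta_-,0)$. The condition on $w$ gives $k_\pm\ge2$. Also $k_++k_->w$, because $(k_++k_-)\theta\in(-\delta_-,\delta_+)$ modulo $1$.

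A point $y\in[0,\delta_+)$ first returns to $[-\delta_-,\delta_+)$ after $k_-$ steps, at $y-\delta_-$. Indeed, a return at a time $s<k_-$ would force $s\theta\in(-\delta_--\delta_+,-\delta_-)$. Then $(k_--s)\theta\in(0,\delta_+)$, which is impossible. In the same way, $y\in[-\delta_-,0)$ first returns after $k_+$ steps, at $y+\delta_+$.

Call two successive visits $s<s'$ an \emph{alternation} if they are to different arcs. By equidistribution, alternations have density $2\min(\delta_+,\delta_-)=2\delta(w)$. Since $s'-s\ge2$, the phrases after the first start exactly at the positions $s'-1$. This gives the number of phrases.

Apart from the first and last phrases, any two successive phrases have total length at least $k_++k_->w$, so together they cost at least $\log w$ bits. Hence $\underline\rho(w)\ge\delta(w)\log w$. Finally, $\delta(w)>1/(2(w+1))$ whenever $w+1$ is the denominator of a convergent of $\theta$. This completes the proof of Theorem~\ref{T1}.

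\subsection{The Lower Bound}
\textit{Proof of Theorem~\ref{T2}:}
Suppose that the upper limit is finite with positive probability. Then Lemma~\ref{L1} applies with
\[
a_m=Cm^{-1/3}(\log m)^{-4}.
\]
By (\ref{e-per}) and Observation~\ref{FW}, for all $j\ge4$ and $m\ge2$,
\begin{equation}\label{e-dyad}
\Pr\big(2^m<\per(X_1^{2^j})\le2^{m+1}\big)\le Ca_m .
\end{equation}
For $m=j-1$ this uses $a_{j-2}\le Ca_{j-1}$, and for $m\geq j$ the event is empty.

For each $k\ge1$, the set where $f(y)\ne f(y+k\theta)$ has positive measure, so $X_1^\infty$ is almost surely not periodic. Together with (\ref{e-dyad}) and $a_m\to0$, this gives
\begin{equation}\label{e-atom}
\max_p\ \Pr\big(\per(X_1^{2^j})=p\big)\to0\qquad(j\to\infty).
\end{equation}

We now define vector valued functions of $x\in\T$. Norms of vectors are Euclidean. Let $j_0$ be a large power of two. No constant $C$ below depends on $j_0$. Let $\Phi_{j_0}(x)$ be the standard basis vector indexed by $\per(X_1^{2^{j_0}})$. For $j>j_0$, take $h$ uniform on $\{0,\dots,2^j-1\}$. Let $M_j(x)$ and $S_j(x)$ be the mean and the coordinatewise standard deviation of $\Phi_{j-1}(x+h\theta)$, and put
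\[
\Phi_j(x)=(M_j(x),S_j(x)).
\]
By induction, $\Phi_j(x)$ is a unit vector with nonnegative coordinates, and it depends only on $X_1^{2^{j+1}}$.

Any two random vectors $V,V'$ on one probability space satisfy
\begin{equation}\label{e-sd}
\|\E V-\E V'\|^2+\|\operatorname{sd}V-\operatorname{sd}V'\|^2\le\E\|V-V'\|^2 .
\end{equation}
This gives, for $j>j_0$, $y\in\T$ and integers $h\ge0$,
\begin{align}
\|\Phi_j(\cdot+y)-\Phi_j\|_{L^2}&\le\|\Phi_{j_0}(\cdot+y)-\Phi_{j_0}\|_{L^2},\label{e-equi}\\
\|\Phi_j(x+h\theta)-\Phi_j(x)\|^2&\le4h\,2^{-j}.\label{e-slow}
\end{align}
Here (\ref{e-equi}) follows by integrating (\ref{e-sd}) over $x$ and using induction. For (\ref{e-slow}), couple the two averaging windows so that they agree with probability at least $1-h2^{-j}$.

\begin{CO}\label{CO1}
The sum $\sum_{j>j_0}\|\E S_j\|^2$ tends to $1$ as $j_0\to\infty$.
\end{CO}

To see this, fix $j_0$ and $\epsilon>0$. Translation is continuous in $L^2$, and the multiples of $\theta$ are dense. So there is an $H$ such that every $y\in\T$ can be written as $h\theta+y'$, with $0\le h\le H$ and with the right side of (\ref{e-equi}) at most $\epsilon$ at $y'$. Then
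\[
\sup_y\|\Phi_j(\cdot+y)-\Phi_j\|_{L^2}\le\epsilon+2\sqrt{H2^{-j}}.
\]
Hence the variance of $\Phi_j$ tends to zero, and $\|\E\Phi_j\|\to1$. Since $\E\Phi_j=(\E\Phi_{j-1},\E S_j)$, the sum equals $1-\|\E\Phi_{j_0}\|^2$. The observation now follows from (\ref{e-atom}).

We obtain a contradiction by proving the following.

\begin{CO}\label{CO2}
For every power of two $n\ge2j_0$,
\[
\sum_{n/2<j\le n}\|\E S_j\|^2\le C(\log n)^{-5/2}.
\]
\end{CO}

First, with $p=\per(X_1^{2^{j+1}})$, we have
\begin{equation}\label{e-S}
\|S_j(x)\|^2\le8p\,2^{-j}.
\end{equation}
For $j>j_0+1$, the vector $\Phi_{j-1}(x+h\theta)$, $0\le h<2^j$, depends only on $h\bmod p$, and we apply (\ref{e-slow}). For $j=j_0+1$, Observation~\ref{FW} gives $S_j=0$ if $p\le2^{j_0-1}$, and otherwise the bound exceeds $1$.

Put $\mathcal J=(n/2,n]$ and $d=3\log n$. Let $x_n$ be uniform on $\T$, and let $x_{j-1}=x_j+h_j\theta$. Here $h_j$ is uniform on $\{0,\dots,2^j-1\}$, and all these choices are independent. Each $x_j$ is uniform. Let $Y_j$ be the block $X_1^{2^{j+1}}$ generated from $x_j$, so that $Y_{j-1}$ is a factor of $Y_j$. Put $\sigma_j=S_j(x_j)$. For $t\in\mathcal J$, the vectors $\E[\sigma_j\mid x_t]$ with $j\le t$ are disjoint groups of coordinates of $\Phi_t(x_t)$. Therefore
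\begin{equation}\label{e-one}
\sum_{n/2<j\le t}\|\E[\sigma_j\mid x_t]\|^2\le1 .
\end{equation}

Call $j\in\mathcal J$ \emph{active} if $\per(Y_j)>2^{j-d}$. By (\ref{e-dyad}) and (\ref{e-S}),
\begin{equation}\label{e-act}
\Pr(j\text{ is active})\le Ca_n\log n,\qquad \|\sigma_j\|^2\le8n^{-3}\ \text{ if $j$ is inactive}.
\end{equation}
Let $D=D(x_n)$ be the set of $t\in\mathcal J$ such that $Y_n$ has a factor $u^7$ with $u$ primitive and $2^{t-1-d}<|u|\le2^{t-d}$. If $t-1$ is active and $t$ is not, then $\per(Y_{t-1})=\per(Y_t)$ by Observation~\ref{FW}, and so $t\in D$.

By (\ref{e-z}), $\Pr(z(Y_n)>n^4)\le Cn^{-2}$. Outside this event, Lemma~\ref{L2} covers all the lengths in the definition of $D$, because $n$ is large. Using $|D|\le n$ and (\ref{e-z}) again, we get
\begin{equation}\label{e-D}
\E|D|\le Cna_n\log n .
\end{equation}

For $0\le k\le\log(n/2)$, divide $\mathcal J$ into consecutive intervals of length $2^k$, and let $I_k(j)$ be the one containing $j$. The \emph{rank} of an active $j$ is the largest $k$ such that every index from $j$ to $\max I_k(j)$ is active. Let $\sigma_{j,k}$ equal $\sigma_j$ if $j$ is active with rank $k$, and zero otherwise. Fix $k$. For an interval $I$ of the $k$th division, put
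\[
v_I=\Big(\sum_{j\in I}\|\E\sigma_{j,k}\|^2\Big)^{1/2}.
\]
We bound both the maximum and the sum of the $v_I$.

Let $t=\max I$. For $j\in I$ we have, in every coordinate,
\[
0\le\E\sigma_{j,k}\le\E\big[1[t\text{ is active}]\ \E[\sigma_j\mid x_t]\big].
\]
Convexity of the norm, (\ref{e-one}) and (\ref{e-act}) give
\begin{equation}\label{e-max}
v_I\le\Pr(t\text{ is active})\le Ca_n\log n .
\end{equation}

If $j$ has rank $k<\log(n/2)$, then the first inactive index above $j$ lies in $I_{k+1}(j)\cap D$. For $k=\log(n/2)$ there is only one interval. So, given $x_n$, at most $2|D|+1$ intervals $I$ contain a $j$ with $\E[\sigma_{j,k}\mid x_n]\ne0$. Hence
\begin{equation}\label{e-sum}
\sum_Iv_I\overset{(a)}{\le}\E\sum_I\Big(\sum_{j\in I}\|\E[\sigma_{j,k}\mid x_n]\|^2\Big)^{1/2}
\overset{(b)}{\le}\E\sqrt{2|D|+1}\overset{(c)}{\le}C\sqrt{na_n\log n}.
\end{equation}
Here $(a)$ is convexity of the norm. Step $(b)$ uses the Cauchy-Schwarz inequality, $0\le\sigma_{j,k}\le\sigma_j$ and (\ref{e-one}) with $t=n$. Step $(c)$ uses (\ref{e-D}).

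The product of (\ref{e-max}) and (\ref{e-sum}) bounds $\sum_Iv_I^2=\sum_{j\in\mathcal J}\|\E\sigma_{j,k}\|^2$. We add the $\log n$ ranks and the inactive part by the triangle inequality, and obtain
\[
\sum_{j\in\mathcal J}\|\E S_j\|^2\le C(\log n)^{7/2}n^{1/2}a_n^{3/2}+Cn^{-2}\le C(\log n)^{-5/2}.
\]
This is Critical Observation~\ref{CO2}. Summing over the powers of two $n\ge2j_0$ shows that $\sum_{j>j_0}\|\E S_j\|^2\to0$ as $j_0\to\infty$, contrary to Critical Observation~\ref{CO1}. This completes the proof of Theorem~\ref{T2}.

\begin{Rem}
The proof used only aperiodicity, continuity of translation in $L^2$, and density of the orbit. Thus Theorem~\ref{T2} holds for every aperiodic finite valued coding of an ergodic rotation of a compact metric abelian group.
\end{Rem}

\subsection{The Construction}
\textit{Proof of Theorem~\ref{T3}:}
Let $\theta_t$ be the $t$th convergent of $\theta$ and $q_t$ its denominator. For $t\geq2$,
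\begin{equation}\label{e-cf}
t^{10}\le \frac{q_t}{q_{t-1}}\le t^{10}+1,\qquad |\theta_s-\theta_t|\le\frac1{q_tq_{t+1}}\quad(s>t).
\end{equation}
A word of \emph{level} $t$ is a binary word $W=W(0)\cdots W(q_t-1)$. We read $W(m)$ periodically in $m$. The \emph{extension} of $W$ to a level $s>t$ is $W(0)\cdots W(q_s-1)$.

The \emph{ladder} of height $H$ over $W$ is obtained by extending successively to the levels $t+u_1,t+u_2,\dots,t+H$, where
\[
u_1=1,\qquad u_{j+1}=\min\{H,\lceil6u_j/5\rceil\}.
\]
Each of its $O(\log H)$ words is the extension of the one before. We denote the last by $\widehat W$.

The construction proceeds in stages. Each stage has a parameter $K$ and a starting level $T_0$, and we put
\[
R=4K\log^2K,\qquad T_r=T_0+22K^2r\quad(0\le r\le R).
\]
In the first stage, $T_0=K$ is a sufficiently large power of two. The stage after $(K,T_0)$ has $K'=K^3$ and $T_0'=T_R+21K^3$. By induction,
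\begin{equation}\label{e-lev}
K\le T_0\le K^2,\qquad T_0'+K'\le100K^3\log^2K\le K^4 .
\end{equation}
The indices $c,i$ range over $\{0,\dots,K-1\}$, and $2i$, $2i+1$ are taken modulo $K$. A stage makes the following words.
\begin{enumerate}
\item \emph{Initialization:} The word $P^c_{0,i}$ has level $T_0+i$ and does not depend on $c$. In the first stage, all its letters equal $i\bmod2$. In a later stage, it is the extension of one of the final words of the preceding stage, and each final word is used for equally many $i$.
\item \emph{Lifting:} Build a ladder over $P^c_{r,i}$, of height $20K^2$ if $r<R$ and $20K^3$ if $r=R$. The $K^2$ words $\widehat P^c_{R,i}$ are the \emph{final} words of the stage.
\item \emph{Storing:} For $r<R$, let $\Lambda^c_r=\widehat P^c_{r,0}\widehat P^c_{r,1}\cdots\widehat P^c_{r,K-1}$. Extend $\widehat P^c_{r,i}$ to the level $s=T_r+21K^2+cK+i$, and overwrite its beginning by $\Lambda^c_r$. Call the result $Q^c_{r,i}$. Note that $|\Lambda_r^c|\le q_{s-1}$.
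\item \emph{Branching:} For $r<R$, the word $P^c_{r+1,i}$ has level $t=T_{r+1}+i$. Its letter at $m$ is $Q^c_{r,2i}(m)$ for $0\le m<q_t/2$, and $Q^c_{r,2i+1}(m)$ for $q_t/2\le m<q_t$.
\end{enumerate}
Branching uses the same levels for every $c$, which will force the words to agree. Storing is the expensive step, and it is spread over $K^2$ levels.

A \emph{layer} is a family of $K^2$ words, indexed by $(c,i)$, made in one step. Each rung of the ladders counts as a separate layer. Every layer after the first is built from the layer just before it, and a stage has at most $K^2$ layers. A given level is met by at most one storing layer, in a fraction at most $K^{-2}$ of its words. It is met by $O(\log K)$ other layers, each in a fraction at most $K^{-1}$.

\medskip
\noindent\emph{The limit function.}
Round $x\in\T$ to a multiple of $1/q_t$, downward if $\theta_t<\theta$ and upward otherwise. Write the result as $m_t(x)\theta_t$ modulo $1$, with $0\le m_t(x)<q_t$. Then $m_t(x)$ is uniformly distributed. The difference $\theta_{t+1}-\theta_t$ has size $1/(q_tq_{t+1})$ and the sign of $\theta-\theta_t$. Therefore
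\begin{equation}\label{e-round}
m_t(m\theta_{t+1})=m\bmod q_t\qquad(0\le m<q_{t+1}).
\end{equation}
Put $\xi_t(x)=1[m_t(x)\ge q_t/2]$. For a word $W$ of level $t$, write $W[x]=W(m_t(x))$.

\begin{CO}\label{CO3}
For each $r<R$, $c$ and $i$, outside a set of measure $O(K^{-9})$,
\[
P^c_{r+1,i}[x]=P^c_{r,i'}[x],\qquad\text{where } i'=2i+\xi_{T_{r+1}+i}(x)\bmod K.
\]
If an initial word $W$ of the next stage extends $\widehat P^c_{R,i}$, then $W[x]=P^c_{R,i}[x]$ outside a set of measure $O(K^{-9})$.
\end{CO}

To prove this, trace the letter $P^c_{r+1,i}[x]$ back through the construction. Its index is reduced modulo $|Q^c_{r,i'}|$, and it lands in the overwritten part with probability $O(K^{-10})$. Otherwise it is reduced further, down the ladder, to the level $t=T_r+i'$.

Attach the point $m\theta_s$ to the index $m$ at level $s$. The first point is within $1/q_{t+1}$ of $x$. By (\ref{e-cf}), a reduction from level $s$ to level $s'$ moves the point by at most $q_s/(q_{s'}q_{s'+1})$. By (\ref{e-lev}), all ratios $q_l/q_{l-1}$ that occur here lie between $K^{10}$ and $K^{50}$. So the move is at most $1/q_{t+1}$ whenever
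\[
5(s-s'-1)\le s'-t-1 .
\]
This holds for every step in the ladder except the last, by the choice of the $u_j$. It also holds for the two steps above the ladder, where $s-s'\le2K^2$ and $s'-t\ge20K^2$.

The point at level $t+1$ is thus within $C\log K/q_{t+1}$ of $x$. By (\ref{e-round}), the last index is $m_t(x)$, unless $x$ is within this distance of a multiple of $1/q_t$. For each of the two possible values of $t$, that event has probability $O(K^{-10}\log K)$. The second statement has the same proof, with $s-s'\le2K^3$ and $s'-t=20K^3$ in the first step. This proves the observation.

The bits $\xi_t$, for $t$ in one stage, are within total variation $O(K^{-6})$ of independent fair bits. Indeed, (\ref{e-round}) gives $m_t(x)=m_{t+1}(x)\bmod q_t$ outside a set of measure $2K^{-10}$. For $m$ uniform below $q_{t+1}$, the pair $(1[m\ge q_{t+1}/2],\,m\bmod q_t)$ is within $O(K^{-10})$ of the uniform distribution. We apply these two facts downward through at most $K^4$ levels.

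Suppose that the bits are independent and fair. Follow two walks $i\mapsto i'$ of Critical Observation~\ref{CO3} from $r=R$ down to $r=0$. While they are apart they append independent bits, and once they meet they stay together. They must meet if they append the same bits $\log K$ times in succession, which has conditional probability at least $1/K$. So they fail to meet with probability at most
\[
(1-1/K)^{4K\log K}\le K^{-4}.
\]
Thus, for the actual bits, all $K$ walks end at one index outside a set of measure $O(K^{-3})$.

Neither the walks nor the initial words depend on $c$. We take the union of the exceptional sets of Critical Observation~\ref{CO3} over at most $K^4$ words per stage. The measures of all these sets are summable over the stages. By the Borel-Cantelli lemma, for almost every $x$ and all late stages, the values $P^c_{R,i}[x]$ agree with each other and with those of the preceding stage. Define $f(x)$ to be this eventual value. Then $P^c_{R,i}[\cdot]\to f$ in $L^1$, uniformly in $c$ and $i$.

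For $W$ of level $t$, the sequence $(W[x+j\theta_t])_j$ is $W^\infty$ with a uniform random shift. Since $\theta_t\to\theta$, we have the following.

\begin{CO}\label{CO4}
As the stage grows, the finite dimensional distributions of the randomly shifted sequences $(P^c_{R,i})^\infty$ converge, uniformly in $c$ and $i$, to those of the process generated by $(\theta,f)$.
\end{CO}

\noindent\emph{Parsing with unrestricted offsets.}
Given an earlier occurrence of a word $U$, any factor of $U^\infty$ needs at most three copies. These are a suffix of $U$, then $U$, then the remainder with offset $|U|$.

Now suppose that $\Lambda^c_r$ has occurred. It contains every $\widehat P^c_{r,i}$, so any factor of $Q^c_{r,i}$ needs at most four copies, and any factor of $(Q^c_{r,i})^\infty$ at most nine. Thus $P^c_{r+1,i}$ needs at most $18$ copies, and each extension adds one more. Consequently $\Lambda^c_{r+1}$, which begins with $\Lambda_r^c$, needs $O(K\log K)$ copies beyond that prefix.

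The word $\Lambda_0=\Lambda_0^c$ does not depend on $c$. The corresponding word $\Lambda_0'$ of the next stage consists of $K'$ words. Each of these begins with one of the $K$ words $\Lambda^c_{R-1}$, which in turn begin with $\Lambda_0$. We parse each such prefix in full only at its first appearance. This gives
\[
z(\Lambda_0')\le z(\Lambda_0)+CK\cdot RK\log K+CK'\log K' .
\]
In the first stage, $z(\Lambda_0)\le2K$. Hence, in every stage and for every word $W$ of its layers,
\begin{equation}\label{e-lib}
z(\Lambda_0)\le CK\log^3K,\qquad z(W)\le CK^2\log^3K .
\end{equation}

\noindent\emph{Parsing with window $w$.}
Fix a large $w$. A set of cuts between adjacent positions of $W^\infty$ is \emph{valid} if every finite interval without a cut is a piece. Let $\kappa_W$ be the least density of a valid set of period $|W|$. It is zero if $|W|\le w$ or if $W$ is constant.

A word $W$ of level $t$, outside the first layer, consists of at most $K+1$ segments. Each segment is a factor of $U^\infty$ for a word $U$ of the preceding layer, with $|U|\le K^{-10}|W|$. Cut at the ends of the segments. In each segment, divide the first $w$ letters (or all of them, if there are fewer) by their own LZ-77 parsing. After these letters, use the cuts of $U^\infty$. By Observation~\ref{RRRS} and (\ref{e-lib}), a segment of length $L$ receives at most $(L+|U|)\kappa_U+Ct^5$ cuts.

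Each step uses the words of the preceding layer equally often. Averaging over a layer $\mathcal L$ with predecessor $\mathcal L^-$, we therefore get
\begin{equation}\label{e-rec}
\operatorname*{avg}_{W\in\mathcal L}\kappa_W\le(1+K^{-8})\operatorname*{avg}_{U\in\mathcal L^-}\kappa_U+\operatorname*{avg}_{W\in\mathcal L}e_W,
\qquad e_W=\min\Big\{\kappa_W,\frac{Ct^6}{q_t}\Big\},
\end{equation}
where $t$ is the level of $W$. The product of the factors $1+K^{-8}$ over all layers of all stages is at most $3/2$.

The frequency of either letter satisfies the same recursion without the last term, and its average in the first layer is $1/2$. Hence $1/4\le\int f\le3/4$.

Let $\tau$ be the least level with $q_\tau>w$, and let $K$ now refer to the stage with $T_0\le\tau<T_0'$. We sum the last term of (\ref{e-rec}) over all layers. Words below level $\tau$ contribute nothing. Words above level $\tau$ contribute at most
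\[
C\sum_{t>\tau}t^6/q_t\le C\tau^{-4}/w.
\]
If $w<10q_{\tau-1}$, the words of level $\tau$ also contribute at most $C\tau^{-4}/w$. If $w\ge10q_{\tau-1}$, we parse one period of such a word directly. In each of the following cases, the parsings described above use only offsets below $10q_{\tau-1}$.
\begin{itemize}
\item An extension of $U$ needs two pieces, because a full occurrence of $U$ starts within the last $2|U|$ positions of the preceding period.
\item A word $P^c_{r+1,i}$ needs at most $18$ pieces, because $\Lambda^c_r$ occurs within the $2q_{\tau-1}$ positions before each of its halves.
\item A word $Q^c_{r,i}$ needs $O(K\log^3K)$ pieces. If $r\ge1$, then $\Lambda^c_{r-1}$ occurs within the preceding $2q_{\tau-1}$ positions, so the prefix $\Lambda_r^c$ needs $O(K\log K)$ pieces. If $r=0$, we use (\ref{e-lib}) for this prefix. The rest of the word needs three pieces.
\end{itemize}
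We weight these counts by the fractions of the layers that lie at level $\tau$. In every layer of every stage, the average of $\kappa_W$ is then at most
\begin{equation}\label{e-fin}
\frac Cw\Big(\tau^{-4}+\frac{\log K}{K}+\frac{K\log^3K}{K^2}\Big)\le\frac{C(\log\log w)^4}{w(\log w)^{1/3}}=:\kappa^*.
\end{equation}
The inequality follows from (\ref{e-lev}), which gives $\tau\geq K$ and $K-1\le\log w\le C\tau\log\tau\le CK^3\log^3K$.

Finally, let $\chi_L$ be the least number of cuts that divides the positions $1,\dots,L$ into pieces. It depends only on $X_{1-w}^L$. For a randomly shifted $W^\infty$, its mean is at most $L\kappa_W$. By Critical Observation~\ref{CO4} and (\ref{e-fin}), its mean for the process generated by $(\theta,f)$ is at most $L\kappa^*$. The ergodic theorem for the rotation by $L\theta$ and Observation~\ref{greedy} give $\overline\kappa(w)\le\kappa^*+1/L$ almost surely. Letting $L\to\infty$, we obtain
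\[
\overline\rho(w)\le\kappa^*c_w(1/\kappa^*)=O(\kappa^*\log w).
\]
This completes the proof of Theorem~\ref{T3}.

\section{Conclusion}\label{con}
Over all irrational angles and all nontrivial finite measurable partitions, the fastest convergence rate of the SWLZ algorithm is $(\log w)^{2/3}/w$, up to a factor $(\log\log w)^4$ in either direction. Sturmian sequences do not attain it.

We have not determined the correct power of $\log\log w$. Also, the lower bound holds for every angle, while the construction is given for one angle only. It would be interesting to know how the best exponent depends on the continued fraction of $\theta$, and in particular whether it equals $2/3$ for the golden mean.

\section*{Appendix}
\textit{Proof of Lemma~\ref{L1}:}
Fix a realization that satisfies the hypothesis and in which every word occurs with frequency equal to its probability. Consider its SWLZ parsing with $w=2^m$. Every phrase costs at least one bit, so the phrase starts have lower density at most $ma_m2^{-m}$.

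Select starts from left to right, each time taking the first one at distance at least $m$ from the last one selected. Call the selected set $\Gamma$. Since $c_w(\ell)\ge\min(\ell,m)$, the phrases between two successive points of $\Gamma$ cost at least $m$ bits. So $\Gamma$ has lower density at most $a_m2^{-m}$, and every phrase start is within distance $m$ of $\Gamma$.

A block of length $2^{m+2}$ with least period above $2^m$ is not a piece. Beyond the initial window, it therefore contains a phrase start. Such blocks have frequency at most $(2^{m+2}+2m)a_m2^{-m}$, which proves (\ref{e-per}).

Next, let $y$ be a block of length $2^{n+1}$, with positions numbered from $1$. Let $[i,e]$ be a phrase of its LZ-77 parsing, other than the last, with $2^{m+2}<e+1\le2^{m+3}$ and $m\ge2$. We claim that
\[
J=[\max(i,2^m+1),\,e+1]
\]
is not a copy with an offset $k'\le2^m$. If $i>2^m$, this follows from the maximality of the phrase. Otherwise the phrase has an offset $k<2^m$, and such a $k'$ would give
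\[
y_{e+1}=y_{e+1-k'}=y_{e+1-k'-k}=y_{e+1-k},
\]
again contrary to maximality.

Hence $J$ without its first position contains a start of an SWLZ phrase. These shortened intervals are disjoint for different phrases $[i,e]$. If the phrase has length at least $n$, its interval has length at least $m$, and a point of $\Gamma$ is within distance $m$ of at most four such intervals. We now average over the position of the block $y$. For this value of $m$, the expected number of phrases is at most $Cma_m$, and the expected number of length at least $n$ is at most $Ca_m$. Summing over $m$, and adding the boundedly many phrases that were left out, proves (\ref{e-z}).

\medskip
\textit{Proof of Lemma~\ref{L2}:}
Call an interval of $y$ \emph{new} if the word on it has no occurrence that starts earlier. A new interval contains a phrase start, and any interval containing a new interval is new. Call a phrase \emph{long} if its length is at least $n$.

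The \emph{anchors} are position $1$ and the positions that immediately follow long phrases. There are at most $z_n(y)+1$ anchors, and every phrase start is within distance $nz$ of one. The \emph{radius} of an anchor $b$ is the least integer $\varrho\geq0$ for which $[b-\varrho,b+\varrho]\cap[1,|y|]$ is new.

Fix an offset for each phrase that is a copy. Let $u$ be as in the lemma, and put $p=|u|$. We show that either some long phrase has offset $p$ or $2p$, or some anchor has radius between $p/(8z)$ and $8p$. This implies the lemma.

A \emph{run} is a maximal interval of length at least $2p$ that carries a factor of $u^\infty$. Two runs overlap in fewer than $p$ positions, so no position lies in three runs. Order the runs from left to right. Since $u$ is primitive, the occurrences within one run of a factor of length at least $p$ are congruent modulo $p$. These facts give the following.

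$(*)$ A subinterval of a run is new if it has length at least $2p$, starts in the first $p$ positions of the run, and is longer than every earlier run.

\emph{Case 1: the first run has length at least $6p$.} Let it start at $i$. By $(*)$, the interval $[i,i+2p)$ is new. Put $I=[i+2p,i+5p)$. If $I$ contains no phrase start, it lies in a long phrase with some offset $k$. The interval $I-k$ lies in a run. This must be the first run, since a later run would overlap the first in all of $I-k$. Hence $k\in\{p,2p\}$.

Otherwise there is an anchor $b$ within $nz\le p/4$ of $I$. The interval of radius $\lfloor p/2\rfloor$ about $b$ is a copy with offset $p$, while the interval of radius $6p$ contains $[i,i+2p)$. So the radius of $b$ lies between $p/2$ and $6p$.

\emph{Case 2: the first run is shorter than $6p$.} Call a run a \emph{record} if it is longer than all earlier runs. By $(*)$ each record contains a phrase start, so there are at most $2z$ records. Their lengths, clipped to $[6p,7p]$, rise from $6p$ to $7p$. Put $\Delta=p/(2z)$, so that $\Delta\ge50nz$. Then there are an integer $\ell\in[6p+\Delta,7p]$ and a run other than the first, starting at some $i$, such that this run has length at least $\ell$ and all earlier runs have length at most $\ell-\Delta$.

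Let $h=\lfloor\Delta/3\rfloor$. By $(*)$, the interval $I=[i+h,i+\ell-h)$ is new, so there is an anchor $b$ within $nz$ of $I$. The interval of radius $8p$ about $b$ contains $I$ and is new. Since $h-nz\ge\Delta/4$, the interval of radius $\lfloor\Delta/4\rfloor$ about $b$ lies inside the run. It carries a factor of $u^\infty$ of length at most $p$, and this factor already occurs starting in the first $p$ positions of the first run. So the radius of $b$ lies between $p/(8z)$ and $8p$. This proves Lemma~\ref{L2}.

\end{document}
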